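# The energy of $k$-wise independent random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of a graph is the sum of the absolute values of its eigenvalues. Du, Li and Li showed that, for fixed $0<p<1$, almost every graph $G_n(p)$ has energy $(c+o(1))\sqrt{p(1-p)}\,n^{3/2}$ with $c=8/(3\pi)$. We determine how much of this survives when the edges are only $k$-wise independent. For fixed $p$, with $n\to\infty$ first and $k\to\infty$ afterwards, the constants $c$ that occur range from
$$\frac{8}{3\pi}-\frac{8\pi/3+o(1)}{k^2}\qquad\text{to}\qquad\frac{8}{3\pi}+\frac{4\pi/3+o(1)}{k^2}.$$
The examples come from a converse to the moment method. For large $k$, every law on $[-2,2]$ that shares its first $k+12$ moments with the semicircle law becomes, after a free semicircular perturbation of variance $o(1/k)$, the limiting spectral distribution of $k$-wise independent graphs. We also deduce that the largest Kolmogorov distance between the semicircle law and a non-random limiting spectral distribution of $k$-wise independent graphs is $(2+o(1))/k$.

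## 1. Introduction

In this paper $G$ is a simple graph on $[n]=\{1,\dots,n\}$, and $p\in(0,1)$ is fixed. If $\lambda_1,\dots,\lambda_n$ are the adjacency eigenvalues of $G$, its *energy*, introduced by Gutman [8], is
$$\mathscr E(G)=\sum_{i=1}^n|\lambda_i|.$$
Put $\sigma=\sqrt{p(1-p)}$. Nikiforov [13] for $p=1/2$, and Du, Li and Li [6] for general $p$, proved that almost every Erdős–Rényi graph $G_n(p)$ has energy $(8/(3\pi)+o(1))\sigma n^{3/2}$. The proof in [6] rests on the moment method, and each moment involves only a bounded number of edges at a time. It is therefore natural to ask how far the hypothesis of independence can be weakened.

Alon and Nussboim [1] initiated a systematic study of graphs with $k$-wise independent edges. Soloveychik, Xiang and Tarokh [16] showed that the spectral distribution of a $k$-wise independent sign matrix is within Kolmogorov distance $O(1/k)$ of the semicircle law. Bounds of this kind come from the classical moment problem [10], which Benjamini, Gurel-Gurevich and Peled [2] also applied to sums of $k$-wise independent bits.

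For spectra, the difficulty lies in the converse. The extremal solutions of the moment problem are discrete, with atoms about $1/k$ apart. To reach them, one must prescribe the spectrum of a $(0,1)$-matrix on a finer scale than $1/k$ while keeping every $k$ edges exactly independent. We give such a construction for every fixed $p$. It shows that, as $k\to\infty$, the constant $8/(3\pi)$ can rise by $(4\pi/3+o(1))k^{-2}$ and fall by $(8\pi/3+o(1))k^{-2}$, and by no more. It also gives the sharp constant in the Kolmogorov bound for non-random limits.

Section 2 derives the bounds imposed by the moments. Section 3 contains the construction. Section 4 combines them to find the range of the energy.

## 2. Bounds for the energy of $k$-wise independent graphs

We first fix the model. A random graph on $[n]$ is *$k$-wise independent* if every pair is an edge with probability $p$ and any $k$ pairs are mutually independent. A *$k$-wise independent model* is a sequence $(G_n)$ of such graphs. For a pair $e$ and a graph $F$, set
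$$X_e(G)=\frac{\mathbf 1_{e\in G}-p}{\sigma},\qquad \chi_F(G)=\prod_{e\in E(F)}X_e(G).$$
We write $v(F)$ and $e(F)$ for the numbers of vertices and edges of $F$. Thus $k$-wise independence means that $\mathbb E\chi_F=0$ whenever $1\le e(F)\le k$.

Let $\Phi_G$ be the empirical spectral distribution of $n^{-1/2}(X_{ij}(G))$, the diagonal being zero. For a law $\mu$, put $\mathscr E(\mu)=\int|x|\,d\mu$. As in [6], the triangle inequality for the trace norm gives
$$|\mathscr E(G)-\sigma n^{3/2}\mathscr E(\Phi_G)|\le 2pn. \tag{1}$$
The second moment of $\Phi_G$ is at most $\sigma^{-2}$, so weak convergence of $\Phi_{G_n}$ implies convergence of $\mathscr E(\Phi_{G_n})$. By the Hoffman–Wielandt inequality, altering $\delta n^2$ pairs moves $\Phi_G$ by at most $\sqrt{2\delta}/\sigma$ in the quadratic Wasserstein distance.

A model has *energy constant* $c$ if $\mathscr E(G_n)/(\sigma n^{3/2})\to c$ in probability. It has *limiting spectral distribution* (LSD) $\nu$ if $\Phi_{G_n}$ converges weakly in probability to the non-random law $\nu$.

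Let $\Phi$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are given by $U_m(2\cos\theta)=\sin((m+1)\theta)/\sin\theta$. Let $\mu_m$ put mass $\frac2{m+1}\sin^2\frac{j\pi}{m+1}$ at the zero $2\cos\frac{j\pi}{m+1}$ of $U_m$, for $1\le j\le m$. This is the Gauss quadrature for $\Phi$, so it has the same first $2m-1$ moments. It is also the spectral measure of the $m$-vertex path at an end vertex.

Put $\vartheta=\pi/(2m+2)$. Summing the identity $4\sin^2\theta\cos\theta=\cos\theta-\cos3\theta$ over the nodes gives
$$\mathscr E(\mu_m)=\begin{cases}\dfrac{\csc\vartheta+\csc3\vartheta}{m+1}=\dfrac8{3\pi}+\dfrac{\pi}{3(m+1)^2}+O(m^{-4}),& m\text{ even},\\[3mm] \dfrac{\cot\vartheta+\cot3\vartheta}{m+1}=\dfrac8{3\pi}-\dfrac{2\pi}{3(m+1)^2}+O(m^{-4}),& m\text{ odd}.\end{cases} \tag{2}$$

The next lemma is an instance of classical one-sided approximation [10]. We prove it with the identity behind Coulson's integral formula,
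$$|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+y^2}\,dy. \tag{3}$$

**Lemma 2.1.** *There is a polynomial $P_m$ of degree at most $2m-2$ such that $(-1)^m(P_m(x)-|x|)\ge0$ on $\mathbb R$ and $\int P_m\,d\Phi=\mathscr E(\mu_m)$.*

**Proof.** Set
$$P_m(x)=\frac2\pi\int_0^\infty\frac{x^2+y^2U_m(x)^2/U_m(iy)^2}{x^2+y^2}\,dy.$$
The integral converges for every real $x$. The numerator vanishes at $x=\pm iy$, so the integrand is a polynomial in $x$ of degree at most $2m-2$, and hence so is $P_m$. Since $U_m(iy)^2$ has sign $(-1)^m$, the inequality follows from (3). Equality holds at the zeros of $U_m$, whence $\int P_m\,d\Phi=\int P_m\,d\mu_m=\mathscr E(\mu_m)$. ∎

The quantity $\int P_m\,d\Phi_G$ has degree at most $2m-2$ in the edge indicators. If $2m-2\le k$, its mean in a $k$-wise independent model equals its mean in $G_n(p)$, which tends to $\int P_m\,d\Phi$ by Wigner's theorem. Together with (1), this proves the following.

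**Theorem 2.2.** *Let $k\ge2$ and $m=\lfloor k/2\rfloor$. In a $k$-wise independent model, every limit point of $\mathbb E\,\mathscr E(G_n)/(\sigma n^{3/2})$ lies between $\mathscr E(\mu_m)$ and $\mathscr E(\mu_{m+1})$. In particular, so does the energy constant, if it exists.*

**Remark 2.1.** If $4m-4\le k$, the variance of $\int P_m\,d\Phi_{G_n}$ is also the same as in $G_n(p)$, and tends to zero. So in every $k$-wise independent model, almost every graph has normalized energy $8/(3\pi)+O(k^{-2})$. The formula of [6] therefore holds whenever $k=k(n)\to\infty$, however slowly.

## 3. The spectral distribution of $k$-wise independent graphs

We use free independence and the free cumulants $\kappa_q$ as in [12]. For a compactly supported law $\mu$ and $0<t<1$, let $\mu^{[t]}$ be the law of $\sqrt{1-t}\,a+\sqrt t\,s$, where $a$ and $s$ are free with laws $\mu$ and $\Phi$. The map $\mu\mapsto\mu^{[t]}$ is weakly continuous [3]. This section is devoted to the following theorem.

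**Theorem 3.1.** *For each fixed $p$ there are numbers $t_k\in(0,1)$ with $kt_k\to0$ such that the following holds for all large $k$. If $\mu$ is a law on $[-2,2]$ with the same first $k+12$ moments as $\Phi$, then there is a $k$-wise independent model in which $\Phi_{G_n}\to\mu^{[t_k]}$ along every sequence of outcomes.*

The proof has three parts. We first resample a few pairs of $G_n(p)$ so as to move its eigenvalues. We then show that the normalized signed counts of graphs with at most $k$ edges remain bounded. Finally, we turn bounded counts into exact independence.

Throughout the section, $m=\lceil k/2\rceil+6$ and $K=2m-1$, so that $k+11\le K\le k+12$.

### 3.1 The random graph $\widetilde G_n$

The eigenvalues will be moved by a polynomial $f$ close to the identity.

**Lemma 3.2.** *There is an absolute constant $\Lambda>0$ with the following property. Let $m$ be large, let $\beta=(1-\Lambda m^{-2})^{1/2}$, and let $\mu$ be a law on $[-2,2]$ with the same first $K$ moments as $\Phi$. Then there are real polynomials $f$, whose laws under $\Phi$ are arbitrarily close to $\mu$ in the weak topology, such that*
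$$\int U_a(x)U_j(f(x))\,d\Phi(x)=\beta^a\delta_{aj}\qquad(0\le a\le11,\ 0\le j\le K-a). \tag{4}$$

**Proof.** We begin with a positive kernel. Suppose that $P=\sum_a(a+1)\widehat P_aU_a$ is nonnegative on $[-2,2]$ and has exponentially decaying coefficients. Then $\sum_a\widehat P_aU_a(x)U_a(y)\ge0$ on $[-2,2]^2$. Indeed, for $x=2\cos\theta$ and $y=2\cos\theta'$, this sum is the average of $P$ over the interval with endpoints $2\cos(\theta\pm\theta')$.

Let $x_1=2\cos\frac\pi{m+1}$, and let $P$ be the multiple of $(U_m(x)/(x-x_1))^2$ with $\int P\,d\Phi=1$. By orthogonality, $\int(2-x)P\,d\Phi=2-x_1=O(m^{-2})$. As $U_a(2)=a+1$, it follows that $\widehat P_a=1+O(m^{-2})$ for $a\le11$. Now put
$$P^*=\sum_{a\ge0}(a+1)\beta^aU_a+\sum_{a\le11}(a+1)\beta^a(\widehat P_a^{-1}-1)U_a.$$
The first sum equals $(1-\beta^2)/(1-\beta x+\beta^2)^2\ge\Lambda/(16m^2)$. The second is $O(m^{-2})$ with an absolute constant. Hence $P^*\ge0$ for a suitable $\Lambda$. Composing the kernels of $P$ and $P^*$ in $L^2(\Phi)$ gives
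$$\mathcal K(x,y)=\sum_{a\le2m-2}\gamma_aU_a(x)U_a(y)\ge0,\qquad \gamma_a=\beta^a\ \text{ for }a\le11.$$

Replace $\mu$ by one of its own Gauss quadratures of high order, if its support is infinite, and mix in a little of $\mu_K$. We may thus assume that $\mu$ has finitely many atoms $y_i$, at least $K$ in number, with masses $\pi_i>0$. The functions $\pi_i\mathcal K(\cdot,y_i)$ are nonnegative and sum to $1$. By Lyapunov's convexity theorem in the form of [7], there is a measurable partition $(I_i)$ of $[-2,2]$ with
$$\int_{I_i}U_a\,d\Phi=\int U_a\,\pi_i\mathcal K(\cdot,y_i)\,d\Phi=\pi_i\beta^aU_a(y_i)\qquad(a\le11).$$
The function $f_0$ equal to $y_i$ on $I_i$ has law $\mu$. It satisfies (4), because $\int U_aU_j\,d\mu=\delta_{aj}$ for $a+j\le K$.

Condition (4) prescribes the value of the smooth map $f\mapsto(\int x^af^j\,d\Phi)$ on $L^K(\Phi)$, where $a\le11$ and $1\le j\le K-a$. The functions $x^af_0^{j-1}$ are linearly independent, since $f_0$ takes at least $K$ values, each on a set of positive measure. So the derivative at $f_0$ maps some finite-dimensional space of polynomials isomorphically onto the target. By the implicit function theorem, every polynomial close enough to $f_0$ in $L^K(\Phi)$ can be corrected by a small element of this space so as to satisfy (4). ∎

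Fix such an $f$, and take free cumulants in $L^\infty(\Phi)$. A semicircular pair $s,s'$ with unit variances and correlation $\beta$ has $\operatorname{tr}U_a(s)U_j(s')=\beta^a\delta_{aj}$, and its free cumulants of order at least three vanish. The cumulant below depends only on the moments prescribed by (4). Therefore
$$\kappa_{a+j}(\underbrace{x,\dots,x}_a,\underbrace{f,\dots,f}_j)=0\qquad(a\le11,\ 3\le a+j\le K). \tag{5}$$
The polynomial $g=(f-\beta x)/\sqrt{1-\beta^2}$ has mean $0$ and variance $1$, and is orthogonal to $x$.

Let $\zeta$ be a standard normal variable. By a *trigonometric polynomial* we mean a real-valued finite combination of functions $e^{i\lambda y}$, $\lambda\in\mathbb R$. For such a function $\varphi$ with $\mathbb E\varphi(\zeta)^2=1/2$, put
$$\psi_0(y)=\varphi(y)^2+\varphi(-y)^2,\qquad\psi_1(y)=\varphi(y)^2-\varphi(-y)^2,\qquad T=\mathbb E\,\zeta\psi_1(\zeta).$$
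Then $\psi_0$ is even, $\psi_1$ is odd, $|\psi_1|\le\psi_0$ and $\mathbb E\psi_0(\zeta)=1$. Trigonometric polynomials are dense in $L^2$ of every finite measure. So $T$ can be made arbitrarily large, by letting $\varphi$ approximate a multiple of the indicator of a distant positive interval.

Let $b=\min(p,1-p)/\sigma$, and define $\epsilon,\rho,t$ by
$$\frac{\epsilon bT}{1-\epsilon}=\frac{\sqrt{1-\beta^2}}\beta,\qquad\rho=\frac{1-\epsilon}\beta,\qquad t=1-\rho^2.$$
Then
$$\rho f=(1-\epsilon)x+\epsilon bTg,\qquad t=2\epsilon-\epsilon^2(1+b^2T^2). \tag{6}$$
For fixed $\varphi$ and large $k$ we have $\epsilon\sup\psi_0\le1$ and $0<t<1$, while $kt\to4\sqrt\Lambda/(bT)$. Letting $T$ grow slowly with $k$, we obtain $t=t_k=o(1/k)$, independent of $\mu$ and $f$. For the rest of Section 3, everything except $n$ is fixed.

Let $\mathbf W$ be the symmetric matrix with off-diagonal entries $X_e(G_n(p))$ and independent $N(0,2)$ diagonal entries. For a polynomial $h$, write $h[\mathbf W]=\sqrt n\,h(\mathbf W/\sqrt n)$. Set $\mathbf Y=g[\mathbf W]$, $\mathbf N=\rho f[\mathbf W]$ and
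$$\Psi_e=(1-\epsilon\psi_0(Y_e))W_e+\epsilon b\,\psi_1(Y_e).$$
This is a convex combination of $W_e$ and a number in $[-b,b]$, so it lies between the two possible values of $X_e$.

We define $\widetilde G_n$ as follows: given $\mathbf W$, its pairs are independent and $X_e(\widetilde G_n)$ has mean $\Psi_e$. In effect, the pair $e$ is resampled with probability $\epsilon\psi_0(Y_e)$. Concentrating on pairs with large $|Y_e|$ is what lets us move the eigenvalues by order $1/k$ while resampling a proportion $o(1/k)$ of the pairs.

### 3.2 The signed subgraph counts of $\widetilde G_n$

Let $F$ be a fixed graph without isolated vertices. The rank $\operatorname{rk}$ of a graph or multigraph is its number of vertices minus its number of components.

**Lemma 3.3.**

(i) *Suppose that $F\subseteq F_1\cup F_2$, where $F_1$ and $F_2$ have at most $k$ edges each, and let $V_0=V(F_1)\cap V(F_2)$. Then $\mathbb E\chi_F(\widetilde G_n)=O(n^{-|V(F)\setminus V_0|/2})$.*

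(ii) *Let $F$ be arbitrary. If every edge of $F$ lies on exactly one cycle, then*
$$n^{\operatorname{rk}F-e(F)/2}\,\mathbb E\chi_F(\widetilde G_n)\to\prod_{C\text{ a cycle of }F}\rho^{e(C)}\kappa_{e(C)}(f,\dots,f).$$
*Otherwise the left side tends to zero.*

Two preparations are needed. Let $\mathrm{He}_j(y)=\mathbb E(y+i\zeta)^j$ be the Hermite polynomials. Expanding $\psi_0,\psi_1$ and using (6), we get $\Psi_e=\sum_{j\ge1}c_j\Theta_{j,e}$, where $c_1=1$, $|c_j|\le C^j/j!$ and
$$\Theta_{j,e}=\begin{cases}N_e,&j=1,\\ W_e\,\mathrm{He}_j(Y_e),&j\ge2\text{ even},\\ \mathrm{He}_j(Y_e),&j\ge3\text{ odd}.\end{cases}$$
For $\mathbf j=(j_e)_{e\in E(F)}$, put $M_{\mathbf j}(n)=\mathbb E\prod_e\Theta_{j_e,e}$, and write $\mathbf 1=(1,\dots,1)$.

The first preparation allows us to estimate these terms one at a time. Its use of Markov's inequality for polynomials is borrowed from Chen, Garza-Vargas, Tropp and van Handel [5].

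**Lemma 3.4.** *Let $r$ be an integer. If $M_{\mathbf j}(n)=O(n^{-r/2})$ for each fixed $\mathbf j\ne\mathbf1$, then $\mathbb E\chi_F(\widetilde G_n)=M_{\mathbf 1}(n)+O(n^{-r/2})$.*

**Proof.** The constants $C$ below do not depend on $n$ or $\mathbf j$. Let $\mathbf V=\mathbf W/\sqrt n$, and let $\mathbf V_*$ be $\mathbf V$ without its first row and column. Splitting walks at their last visit to the vertex $1$ gives
$$\sqrt n(\mathbf V^\ell)_{12}=\sum_{a+a'=\ell-1}(\mathbf V^a)_{11}\sum_{i\ne1}W_{1i}(\mathbf V_*^{a'})_{i2}.$$
Given $\mathbf V_*$, the inner sum is subgaussian with parameter $C\|\mathbf V_*\|^{a'}$. The operator norm of $\mathbf V$ is bounded in $L^q$ for $q=O(n)$ [18, §4.4]. Hence
$$\|Y_e\|_q\le C\sqrt q\qquad(1\le q\le n). \tag{7}$$
Put $J=\sum_ej_e$. Since $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$, Hölder's inequality yields $|M_{\mathbf j}(n)|\le(CJ)^{J/2}$ for $n\ge\max(J,v(F))$. In particular, we may assume $r\ge0$.

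Grouping walks by shape shows that, for $n\ge v(F)$, $M_{\mathbf j}(n)=R(n^{-1/2})$ for a Laurent polynomial $R$ of degree at most $d=J\deg g$. Since $M_{\mathbf j}$ is bounded, $R$ is a polynomial.

Let $n_0=\max(d^2,v(F))$, and take sup norms on $[0,n_0^{-1/2}]$. Markov's inequality gives $\|R'\|\le2n_0^{3/2}\|R\|$. Every point of the interval is within $n_0^{-3/2}/4$ of some $n^{-1/2}$ with $n\ge n_0$. Consequently $\|R\|\le2(CJ)^{J/2}$. For $\mathbf j\ne\mathbf1$, the polynomial $R$ vanishes to order $r$ at zero, so $r$ further applications of Markov's inequality give
$$|M_{\mathbf j}(n)|\le C^JJ^{J/2}n^{-r/2}\qquad(n\ge n_0). \tag{8}$$

Finally, let $D=\lfloor n^{1/4}\rfloor$. Taylor's formula applied to $e^{i\lambda y}=e^{-\lambda^2/2}\,\mathbb Ee^{i\lambda(y+i\zeta)}$ shows that
$$\Big|\Psi_e-\sum_{j<D}c_j\Theta_{j,e}\Big|\le C^D(|Y_e|+\sqrt D)^D/D!.$$
By (7) and the boundedness of $\Psi_e$, truncating all the series at $D$ changes $\mathbb E\chi_F=\mathbb E\prod_e\Psi_e$ by less than any power of $n$. For large $n$, (8) applies to every remaining $\mathbf j\ne\mathbf 1$. These terms sum to at most $n^{-r/2}\sum_JC^JJ^{J/2}/J!=O(n^{-r/2})$. ∎

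The second preparation is a Gaussian computation. Formulas of this type are known for orthogonally invariant matrices; see Speicher and Wendel [17], who use them to find the spectrum of an entrywise function of such a matrix. We include a proof because we need repeated indices.

Let $\mathbf Z$ be obtained from $\mathbf W$ by replacing the off-diagonal entries with standard normal variables. A *tour* of a multigraph is a closed walk using every edge once, taken up to rotation and reversal.

**Lemma 3.5.** *Let the pairs $e_1,\dots,e_q$ form a loopless multigraph, and let $h_1,\dots,h_q$ be polynomials. The classical joint cumulant of the entries $h_i[\mathbf Z]_{e_i}$ vanishes unless all degrees are even. It always equals*
$$n^{1-q/2}\sum_{\text{tours }(e_{i_1},\dots,e_{i_q})}\kappa_q(h_{i_1},\dots,h_{i_q})+O(n^{-q/2}).$$

**Proof.** By multilinearity, take $h_i=x^{\ell_i}$ with $\ell_i\ge1$. Represent the $i$th entry by a polygon with $\ell_i$ sides carrying entries of $\mathbf Z$ and one boundary side $e_i$. We have $\mathbb EZ_{ab}Z_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. So Wick's formula expresses the cumulant as a sum over connected surfaces obtained by gluing the non-boundary sides in pairs.

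The boundary vertices pair up the ends of the $e_i$, and paired ends must have the same label. This forces even degrees. Each interior vertex contributes a factor $n$, so a surface of Euler characteristic $\chi$ has weight $n^{\chi-q/2}$.

Here $\chi\le0$ unless the surface is a disc, whose boundary is then a tour. List the $\sum\ell_i$ sides along a given tour. The discs with this boundary correspond to the non-crossing pairings of these sides that connect all $q$ polygons. By the formula for free cumulants of products [12, Theorem 11.12], their number is $\kappa_q(x^{\ell_{i_1}},\dots,x^{\ell_{i_q}})$. ∎

**Proof of Lemma 3.3.** Fix $\mathbf j$, and write $\Pi(\mathbf W)=\prod_e\Theta_{j_e,e}$. Expanding $\Pi$ in Hermite polynomials of the off-diagonal entries gives
$$M_{\mathbf j}=\sum_\alpha\ \prod_e\frac{\mathbb E\,\mathrm{He}_{\alpha_e}(W_e)}{\alpha_e!}\cdot\mathbb E\Big[\Pi(\mathbf Z)\prod_e\mathrm{He}_{\alpha_e}(Z_e)\Big]. \tag{9}$$
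Here $e$ runs over all pairs in $[n]$, and $\sum\alpha_e$ is bounded independently of $n$. Only the values $\alpha_e=0$ and $\alpha_e\ge3$ contribute.

*Configurations.* The last expectation in (9) is that of a product of factors $\mathrm{He}_j(\xi)$, where each $\xi$ is an entry of $\mathbf Z$, $g[\mathbf Z]$ or $\rho f[\mathbf Z]$. Represent such a factor by $j$ parallel edges, called *slots*, of type $W$, $Y$ or $N$ respectively.

The generating function $\sum_j\mathrm{He}_j(\xi)s^j/j!=e^{s\xi-s^2/2}$ shows that the expectation is a sum, over partitions of the slots into *blocks*, of products of block weights. The weight of a block is its joint cumulant, except that we subtract $1$ if it consists of two slots from the same factor.

A block may consist of one slot from $\mathrm{He}_{\alpha_e}(Z_e)$ and the $N$- or $W$-slot of $\Theta_{j_e,e}$. It then has weight $O(1)$, and we discard it together with its two slots. Every other block of size two has weight $O(1/n)$, since $\kappa_2(g,g)=1$ and $\kappa_2(g,x)=0$. Every remaining block consisting only of $W$-slots has weight zero.

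Let $H$ be the multigraph of the remaining slots. Call $W$- and $Y$-slots *special*, and call the nonempty set of all special slots on a pair a *bundle*. In a configuration of nonzero weight, the following hold.

1. Every edge of $F$ carries a slot. Slots of type $N$ or $Y$ lie only on edges of $F$, with at most one $N$-slot on each.
2. A bundle either has at least three slots, or consists of two $W$-slots on an edge of $F$ that has no $N$-slot.
3. Every block has even degrees and contains a slot that is not of type $W$.

Call a block *critical* if it has at least three slots and a tour with nonzero free cumulant, and fix one such tour. By Lemma 3.5, a block of $q$ slots has weight $O(n^{1-q/2})$ if it is critical, and $O(n^{-q/2})$ otherwise.

Suppose that $H$ has $Q$ slots, $c$ critical blocks, and $v'$ *new* vertices, meaning vertices outside $V(F)$. New vertices have degree at least four. There are boundedly many shapes of configurations, and each contributes
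$$O(n^{v'-Q/2+c}) \tag{10}$$
to (9).

The tour of a critical block has at least one of the following properties.

- (a) It contains four slots in cyclic order, of which the first and third are special and the second and fourth are not of type $W$.
- (b) It has at least $12$ special slots.
- (c) It has more than $k$ slots of type $N$.

Indeed, suppose that all three fail, and write each $g$ as a combination of $x$ and $f$. Every resulting cyclic word has length at most $K$ and at most $11$ letters $x$, and these letters are consecutive. By (5) and cyclic invariance, its cumulant is zero.

*Part (i).* Put $\tau(i)=0$ on $V(F)\cap V_0$, $\tau(i)=1$ on $V(F)\setminus V_0$, and $\tau(i)=2$ at new vertices. Give each passage of a tour through a vertex $i$ the charge $1-2\tau(i)/\deg_Hi$. This is either zero or at least $1/3$. At most $\frac12\deg_Hi$ passages go through $i$, so the total charge is at most
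$$Q-|V(F)\setminus V_0|-2v'.$$
By (10) and Lemma 3.4, it suffices to show that each critical tour collects charge at least $2$.

Call a passage *mixed* if one of its two slots is special and the other is not of type $W$. Its vertex lies in $V(F)$ and has degree at least three, hence at least four. So a mixed passage has charge at least $1/2$.

In case (a), walk along each of the four arcs between the chosen slots, starting from its first or third slot, until the next slot not of type $W$. This finds a mixed passage on every arc, and the charge is at least $2$.

In case (b), suppose that a special slot has zero charge at one end. That end either has degree two, or is new and has degree four. In both cases the bundle consists of $W$-slots and is all that meets this vertex. If this happened at both ends, the tour would consist of $W$-slots, which is excluded. Thus every special slot is adjacent to a passage of positive charge. There are at least six such passages, and the charge is at least $2$.

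In case (c), we may assume that (a) fails, so the $N$-slots are consecutive. One of them lies outside $F_1$, and another lies outside $F_2$. A stretch of $N$-slots joining these two passes through $V_0$, where it collects charge $1$. If all the slots have type $N$, there are two such stretches. Otherwise there is one, together with two mixed passages at the ends of the run of $N$-slots. This proves (i).

*Part (ii).* Delete the components of $H$ that avoid $V(F)$. They contain no critical block and have minimum degree at least four, so deleting them does not decrease the exponent in (10). What is left of each block still has even degrees.

Let $e_1$ be the number of $N$-slots, and put $e_2=e(F)-e_1$. Suppose that the remaining $Q_s$ special slots form $B$ bundles and a multigraph of rank $r_s\le B$. Let $c'$ count all the blocks with an $N$-slot, and let $c''$ count the critical blocks without one. Then $c\le c'+c''$.

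Every component of $H$ now meets $V(F)$. Also, removing one $N$-slot from each of the $c'$ blocks preserves the rank, since that slot lies on a cycle within its block. Hence
$$\operatorname{rk}F+v'\le\operatorname{rk}H\le e_1-c'+r_s,$$
and so
$$v'-\frac Q2+c\le\frac{e(F)}2-\operatorname{rk}F+\Big[r_s+c''-\frac{Q_s+e_2}2\Big]. \tag{11}$$

We claim that the bracket is negative, and thus at most $-1/2$, when $Q_s>0$. Give a bundle of $s$ slots the credit $(s-1)/2$ if it lies on an edge of $F$ without an $N$-slot, and $(s-2)/2$ otherwise. The credits sum to $(Q_s+e_2)/2-B$. Divide each credit equally among the slots of its bundle. Every special slot receives at least $1/6$, and every slot in a bundle containing a $Y$-slot receives at least $1/3$.

A critical block without $N$-slots satisfies (a) or (b), so it receives at least $1$. If it receives exactly $1$, it has four slots, and consecutive slots lie in different bundles. It is then a $4$-cycle, and $r_s<B$. If no block receives exactly $1$, the total credit exceeds $c''$. The claim follows in either case.

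Thus $M_{\mathbf j}=O(n^{e(F)/2-\operatorname{rk}F-1/2})$ for $\mathbf j\ne\mathbf1$. For $\mathbf j=\mathbf1$, the exponent $e(F)/2-\operatorname{rk}F$ requires that $Q_s=0$, that all blocks are critical, and that $c'=e(F)-\operatorname{rk}F$. Critical blocks are connected, so no component was deleted, and $\alpha=0$. The blocks are then edge-disjoint and form a basis of the cycle space of $F$. They are therefore exactly the cycles of $F$. Lemmas 3.5 and 3.4 now give (ii). ∎

Let $\mathcal F$ be the set of isomorphism classes of graphs with between $1$ and $k$ edges and no isolated vertices. For $F\in\mathcal F$, let $S_F(G)$ be $n^{v(F)/2}$ times the average of $\chi_{F_1}(G)$ over all copies $F_1$ of $F$ in the complete graph on $[n]$.

**Lemma 3.6.** *Let $\lambda$ be the law of $f$ under $\Phi$. There are deterministic graphs $G_n^0$ with $\Phi_{G_n^0}\to\lambda^{[t]}$ and $S_F(G_n^0)=O(1)$ for all $F\in\mathcal F$.*

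**Proof.** We can write $X_e^j=a_j+b_jX_e$, where $a_1=0$ and $b_1=a_2=1$.

The proportion of pairs of copies $F_1,F_2$ of $F$ that share exactly $s$ vertices is $O(n^{-s})$. The product $\chi_{F_1}\chi_{F_2}$ is a bounded combination of terms $\chi_{F'}$ with $F_1\triangle F_2\subseteq F'\subseteq F_1\cup F_2$. Each such $F'$ covers all $2v(F)-2s$ unshared vertices. By Lemma 3.3(i), the product has mean $O(n^{s-v(F)})$. Hence $\mathbb ES_F(\widetilde G_n)^2=O(1)$.

Next, expand $\mathbb E\int x^\ell\,d\Phi_{\widetilde G_n}$ over closed walks. A shape of walk with underlying graph $\Gamma$ contributes terms of order $n^{\operatorname{rk}\Gamma-\ell/2}\,\mathbb E\chi_F$, where $F\subseteq\Gamma$ and every edge outside $F$ is traversed at least twice. We have
$$\operatorname{rk}\Gamma-\ell/2\le\operatorname{rk}F-e(F)/2.$$
Equality holds exactly when the edges of $F$ are traversed once and the other edges are bridges traversed twice.

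By Lemma 3.3(ii), the surviving walks are those in which every step lies on exactly one cycle, a doubled bridge counting as a $2$-cycle. Grouping the steps by cycles is the standard bijection between these shapes and the non-crossing partitions of $[\ell]$ without singletons. A part of size $2$ has weight $1$, and a part of size $q\ge3$ has weight $\rho^q\kappa_q(f,\dots,f)$. These are the free cumulants of the centred law $\lambda^{[t]}$, so the expected moments converge to its moments.

The same count applies to two walks. Those that share a vertex lose a factor $n$, and the limit for disjoint walks factorizes. Thus the variances of the moments tend to zero, and $\Phi_{\widetilde G_n}\to\lambda^{[t]}$ in probability. By Chebyshev's inequality, suitable outcomes of $\widetilde G_n$ serve as $G_n^0$. ∎

### 3.3 From bounded counts to exact independence

A distribution whose low-degree Fourier weight is small is close in total variation to a $k$-wise independent one; see O'Donnell and Zhao [15]. Here that weight is only bounded, and we instead alter a small proportion of the pairs.

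Let $\mathcal C$ be the set of connected graphs in $\mathcal F$. Define $\mathrm{He}_r(z;a)$ by $\sum_r\mathrm{He}_r(z;a)s^r/r!=e^{sz-as^2/2}$. If $F$ has $r_C$ components isomorphic to $C$, put
$$h_F(z)=\prod_{C\in\mathcal C}\mathrm{He}_{r_C}(z_C;\operatorname{aut}C),\qquad z\in\mathbb R^{\mathcal C},$$
where $\operatorname{aut}C$ is the number of automorphisms of $C$.

**Lemma 3.7 (Janson [9]).** *The vector $(S_F(G_n(p)))_{F\in\mathcal F}$ converges in distribution to $(h_F(\xi))_{F\in\mathcal F}$, where the $\xi_C$ are independent with laws $N(0,\operatorname{aut}C)$.*

**Lemma 3.8.** *Let $G_n^0$ be deterministic graphs with $S_F(G_n^0)=O(1)$ for all $F\in\mathcal F$, and let $0<\delta<1$. For all large $n$, there is a $k$-wise independent random graph each of whose outcomes differs from a relabelling of $G_n^0$ on at most $\delta n^2$ pairs.*

**Proof.** Passing to subsequences, we may assume that $(S_C(G_n^0))_C$ converges to some $z$.

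The function $S_F-h_F((S_C)_C)$ is invariant under relabelling and has degree at most $k$. It is therefore a linear combination of $1$ and the $S_{F'}$, $F'\in\mathcal F$. Under $G_n(p)$ these functions are orthogonal, with norms of order one. By Lemma 3.7 the combination tends to zero in probability, and by hypercontractivity [14, Chapter 10] it is bounded in $L^4$. So it tends to zero in $L^2$, and its coefficients tend to zero. Evaluating it at $G_n^0$ gives $S_F(G_n^0)\to h_F(z)$.

For every $z'\in\mathbb R^{\mathcal C}$, Lemma 3.7 also supplies deterministic graphs $G_n'$ with $S_F(G_n')\to h_F(z')$ for all $F\in\mathcal F$. Relabel $G_n^0$ and $G_n'$ uniformly and independently. Form $G_n^{z'}$ by copying each pair independently from $G_n'$ with probability $\delta$, and from $G_n^0$ otherwise. With $S_\emptyset=1$,
$$n^{v(F)/2}\,\mathbb E\chi_F(G_n^{z'})=\sum(1-\delta)^{e(F_1)}\delta^{e(F_2)}n^{(v(F)-v(F_1)-v(F_2))/2}S_{F_1}(G_n^0)S_{F_2}(G_n'),$$
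the sum being over the ordered partitions of the edges of $F$ into $F_1$ and $F_2$.

In the limit, only the partitions that keep the components whole survive. By the generating function, they sum to
$$L_F(z')=\prod_{C}\mathrm{He}_{r_C}\big(u_Cz_C+w_Cz_C';\ (u_C^2+w_C^2)\operatorname{aut}C\big),$$
where $u_C=(1-\delta)^{e(C)}$ and $w_C=\delta^{e(C)}$. We condition on at most $\delta n^2$ pairs being copied from $G_n'$. The excluded event is exponentially unlikely, so the limit is unchanged.

The polynomials $L_F$ are linearly independent, and they all have mean zero under one nondegenerate Gaussian law for $z'$. Hence every nontrivial linear combination of them takes both signs. It follows that $0$ is interior to the convex hull of the vectors $(L_F(z'))_F$, and so to the convex hull of finitely many of them.

For large $n$, some mixture of the corresponding random graphs $G_n^{z'}$ therefore has $\mathbb E\chi_F=0$ exactly, for every copy of every $F\in\mathcal F$. This mixture is $k$-wise independent. ∎

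**Proof of Theorem 3.1.** Take $f$ with law close to $\mu$, and take $\delta$ small. Apply Lemmas 3.6 and 3.8 and the Hoffman–Wielandt inequality. For any prescribed neighbourhood of $\mu^{[t_k]}$ and all large $n$, we obtain a $k$-wise independent graph all of whose outcomes have spectral distribution in that neighbourhood. Now let the neighbourhood shrink slowly with $n$. ∎

## 4. The range of the energy

We apply Theorem 3.1 to the laws $\mu_m$, where now $m$ is $\lceil k/2\rceil+7$ or $\lceil k/2\rceil+8$. Put $t=t_k$, $\rho=\sqrt{1-t}$ and $\nu_m=\mu_m^{[t]}$. Limits in this section are taken as $k\to\infty$ with the parity of $m$ fixed, so that $mt\to0$.

For a law $\mu$ and $y>0$, let $s_\mu(y)=\int y(x^2+y^2)^{-1}d\mu(x)$. By (3),
$$\mathscr E(\mu)-\frac8{3\pi}=\frac2\pi\int_0^\infty y\,(s_\Phi(y)-s_\mu(y))\,dy. \tag{12}$$
For paths, $s_{\mu_1}=1/y$ and $s_{\mu_m}=1/(y+s_{\mu_{m-1}})$. Writing $y=2\sinh u$, we have $s_\Phi(y)=e^{-u}$, and induction gives
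$$\Delta_m(y):=(-1)^m(s_\Phi(y)-s_{\mu_m}(y))=\frac{2\cosh u}{e^{(2m+2)u}+(-1)^m}. \tag{13}$$

For symmetric $\mu$, the subordination equation [4] for $\nu=\mu^{[t]}$ reads
$$\rho\,s_\nu(y)=s_\mu\big((y+ts_\nu(y))/\rho\big).$$
Subtract this equation for $\mu_m$ from the one for $\Phi=\Phi^{[t]}$. Since $-1/2\le s_\Phi'\le0$, we obtain, for some $\theta\in[0,1/2]$,
$$(-1)^m(s_\Phi(y)-s_{\nu_m}(y))=\frac{\Delta_m(\omega)}{\rho+\theta t/\rho}>0,\qquad\omega=\frac{y+ts_{\nu_m}(y)}\rho. \tag{14}$$

Take $y=a/m$ with $a>0$ fixed. Then $\omega\ge a/m$, so $\Delta_m(\omega)$ is bounded by (13), and $s_{\nu_m}(y)$ is bounded by (14). As $mt\to0$, it follows that $m\omega\to a$. Hence
$$(-1)^m\big(s_\Phi(a/m)-s_{\nu_m}(a/m)\big)\to\frac2{e^a+(-1)^m}. \tag{15}$$
By (12), (14) and Fatou's lemma,
$$\liminf\ (-1)^mm^2\Big(\mathscr E(\nu_m)-\frac8{3\pi}\Big)\ge\frac4\pi\int_0^\infty\frac{a\,da}{e^a+(-1)^m}=\begin{cases}\pi/3,&m\text{ even},\\2\pi/3,&m\text{ odd}.\end{cases}$$

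These constants agree with (2). Theorem 3.1 also applies to mixtures of the two laws $\mu_m$, so by continuity every intermediate energy occurs. Since $m\sim k/2$, Theorem 2.2 completes the proof of our main result.

**Theorem 4.1.** *Fix $0<p<1$ and $\delta>0$, and let $k\ge k_0(p,\delta)$.*

(i) *The energy constant $c$ of a $k$-wise independent model, if it exists, satisfies*
$$-\frac{8\pi}3-\delta\le k^2\Big(c-\frac8{3\pi}\Big)\le\frac{4\pi}3+\delta.$$

(ii) *For every $c$ with*
$$-\frac{8\pi}3+\delta\le k^2\Big(c-\frac8{3\pi}\Big)\le\frac{4\pi}3-\delta,$$
*there is a $k$-wise independent model in which every outcome satisfies $\mathscr E(G_n)=(c+o(1))\sqrt{p(1-p)}\,n^{3/2}$ as $n\to\infty$.*

**Remark 4.1.** The same theorem holds for the random multipartite graphs of [6] whose largest part has size $o(n)$, with $k$-wise independent edges between the parts. Deleting the edges inside the parts, or filling them in independently, converts one model into the other and alters only $o(n^2)$ pairs.

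The same examples are extremal for the Kolmogorov distance $d_{\rm K}$.

**Theorem 4.2.** *For fixed $p$, the supremum of $d_{\rm K}(\nu,\Phi)$ over the LSDs $\nu$ of $k$-wise independent models is $(2+o(1))/k$ as $k\to\infty$.*

**Proof.** The function $x\mapsto y^2/(x^2+y^2)$ has total variation $2$, so $y|s_\nu(y)-s_\Phi(y)|\le2d_{\rm K}(\nu,\Phi)$. For odd $m$, (15) gives $\liminf m\,d_{\rm K}(\nu_m,\Phi)\ge a/(e^a-1)$. Letting $a\to0$ proves the lower bound.

For the upper bound, let $L=\lfloor k^{3/4}\rfloor$, and let $d$ be the largest even integer not exceeding $k-2L$. Selberg's polynomials [11, Chapter 1] of degree $d$ bound the indicator of an arc of $\mathbb R/2\pi\mathbb Z$ from above and below, each with $L^1$ error $2\pi/(d+1)$. They are bounded by an absolute constant $C\ge1$, since their Fourier coefficients are within $1/(d+1)$ of those of the indicator.

Take their even parts for a symmetric arc, and substitute $x=2\cos\theta$. For each $x_0\in(-2,2)$ we get polynomials $R^-\le\mathbf1_{[x_0,\infty)}\le R^+$ on $[-2,2]$, of degree at most $d$, with $L^1(\Phi)$ errors at most $2/(d+1)$.

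Outside $[-2,2]$ we have $|R^\pm(x)|\le CT_d(x/2)$, where $T_d$ is the Chebyshev polynomial of the first kind. Therefore the polynomials
$$R^\pm(x)\pm C(x/2)^{2L}\big(1+T_d(x/2)\big)$$
bound the indicator on all of $\mathbb R$. They have degree at most $k$, and their $L^1(\Phi)$ errors are at most $2/(d+1)+O(L^{-3/2})=(2+o(1))/k$, uniformly in $x_0$. Taking expectations as in Theorem 2.2 gives the upper bound. ∎

We close with some values of the bounds in Theorem 2.2, to be compared with $8/(3\pi)=0.8488\ldots$. Theorem 4.1 shows that their distances from $8/(3\pi)$ are attained up to a factor $1+o(1)$ as $k\to\infty$. We do not claim that they are attained exactly for a given $k$.

| $k$ | lower bound for $c$ | upper bound for $c$ |
|---|---|---|
| 4 | 0.7071 | 1.0000 |
| 6 | 0.7071 | 0.8944 |
| 10 | 0.7887 | 0.8711 |
| 20 | 0.8342 | 0.8576 |
| 40 | 0.8445 | 0.8512 |
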